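\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbU}{\mathbb U}
\newcommand{\bbP}{\mathbb P}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\calX}{\mathcal X}
\newcommand{\bK}{\mathbf K}
\newcommand{\be}{\mathbf e}
\newcommand{\sk}{\mathsf k}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
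\newcommand{\cO}{\overline\Omega}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Kernel surrogates of control-affine systems]{Kernel surrogates of control-affine systems: Optimal error bounds for arbitrary samples, clusters, and dither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study kernel extended dynamic mode decomposition (kEDMD) for control-affine systems with bounded inputs on a bounded Lipschitz domain in $\R^n$. The vector fields and the kernel have Sobolev smoothness $s+n/2$ with $s>1$. The error bound of Bold, Philipp, Schaller, and Worthmann for flexibly sampled data is linear in the radius $\veps$ of the data clusters, with a factor that diverges as the fill distance $h$ tends to zero. For the same data and the same rank condition, we prove that a minimum-norm fit has uniform error $O((h+\Gamma\veps)^s)$, where $\Gamma$ measures the conditioning of the inputs, and that this order is optimal in all three parameters. More generally, we determine the minimax uniform error of every finite set of state-input pairs up to constants, also for bounded noise. For evenly spread states and randomly dithered inputs, we obtain a rate in the sample size and the dither amplitude, which is sharp for quasi-uniform states and sign dither. If a controlled equilibrium is among the samples, the bounds are proportional, and exponential stability certified by a Lipschitz Lyapunov function is preserved for sufficiently informative data.
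\end{abstract}

\maketitle

\section{Introduction}

A model learned from data can certify a feedback loop only if its error is known at all relevant states and inputs. In the Koopman framework, kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) admits bounds of this kind. For autonomous systems and Wendland kernels of smoothness degree $k$, the uniform error is of order $h^s$, where $h$ is the fill distance of the sampled states and $s=k+1/2$, see \cite{KPSSW}.

Control-affine systems $x^+=g_0(x)+G(x)u$ are harder, because a sample reveals only one linear combination of the $m+1$ unknown vector fields, and it is rarely possible to apply several inputs at exactly the same state. Bold, Philipp, Schaller, and Worthmann \cite{BPSW} addressed this with a two-step scheme. They group the samples into clusters of radius $\veps$, estimate $g_0$ and $G$ at each center by linear regression, and interpolate the estimates. Their error bound \cite[Theorem~4.2]{BPSW} consists of an interpolation term of order $h^s$ and a term linear in $\veps$. The latter involves the inverse kernel matrix, so that $\veps=O(h^{s+n/2})$ is needed, at the least, for the bound to be of order $h^s$. The scheme has since been used in predictive control \cite{BSSW}, modified to give proportional bounds for positive $\veps$ \cite{SWSBM}, and complemented by an analysis of the input excitation \cite{Schmitz}. These works keep the two-step construction, whose error is in general of first order in $\veps$ (Remark~\ref{rem:twostep}). Bilinear surrogates with error bounds are built in \cite{SSBWA} from several inputs per state.

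Alternatively, all samples can be fitted at once with the kernel $\sk(x,x')(1+u^\top u')$, which appears in \cite{Castaneda} and, for Koopman operators, in \cite{Bevanda}. The analysis in \cite{Bevanda} concerns mean-square errors. For more general product kernels, a uniform rate in terms of the fill distance in the $(n+m)$-dimensional state-input space is indicated in \cite{MYT}. The role of input perturbations in closed-loop data is studied for finitely parametrized models in, e.g., \cite{Musavi,Wu}.

This work gives an optimal error analysis of the joint fit. We assume that $g_0$ and $G$ belong to the native space of a Sobolev kernel of order $\sigma=s+n/2$, $s>1$, on a bounded Lipschitz domain, and that inputs and measurement errors are bounded. There are three contributions.

First, we attach an \emph{excitation radius} $\rho$ to every finite data set. Roughly speaking, it is the radius of the largest ball in which there are no samples or the inputs obey a smooth feedback relation. We prove that the minimax uniform error is of exact order $\rho^s$, that the minimum-norm fit attains it, and that local and proportional versions of the bound hold (Theorem~\ref{thm:general}).

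Second, we improve \cite[Theorem~4.2]{BPSW} under its own assumptions on the data. For exact measurements, the error of the minimum-norm fit is at most a constant times
\[
(h+\Gamma\veps)^{s-1}\big(\dist(x,\calX)+\Gamma\veps\big),
\]
where $\calX$ is the set of cluster centers and $\Gamma$ is the conditioning constant of the inputs that already occurs in \cite{BPSW} (Theorem~\ref{thm:cluster}). The kernel matrix no longer enters, and for bounded $\Gamma$, clusters as wide as the fill distance give the full order $h^s$. Noise of size $\eta$ adds $O(\Gamma\eta)$ to the uniform error. No method has a better uniform error order in any of these parameters (Proposition~\ref{prop:cluster:sharp}).

Third, we replace the rank condition by a random dither of size $a$, added to an arbitrary causal policy. For $D$ exact samples with evenly spread states, the error is of order at most $((a^{-n/\sigma}+\log D)/D)^{s/n}$ with high probability (Corollary~\ref{cor:dither}). This is sharp for quasi-uniform states and sign dither (Proposition~\ref{prop:dither:sharp}).

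The estimator is not new: minimum-norm fits are classical in optimal recovery \cite{MR}, see \cite{MSJ} for bounded noise. Our central estimate is a vector-valued relative of the sampling inequalities in \cite{NWW,WR,Madych}. The idea of characterizing the quality of every point set by its holes, with bump functions providing lower bounds, is taken from the scalar theory, see \cite{KS}. The dither analysis combines a small-ball argument in the spirit of \cite{Mendelson,Simchowitz} with the entropy bound of \cite{BS}.

Section~\ref{sec:setting} recalls the two-step bound and defines the surrogate. Section~\ref{sec:error} treats arbitrary samples. Clusters, dither, and feedback stabilization are the subject of Section~\ref{sec:sampling}, and Section~\ref{sec:conclusions} concludes the paper.

\smallskip\noindent
{\bf Notation.} We write $[a:b]=\mathbb Z\cap[a,b]$, $\|\cdot\|$ for the Euclidean and the spectral norm, $\be_q$ for unit vectors, and $\calB_r(z)$ for the open ball of radius $r$ around $z$. The $L^2$-Sobolev space of scalar or vector-valued functions on $\R^n$ is $W^\sigma$. With the Fourier transform $\mathfrak F$, we set
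\[
\|g\|_\sigma^2=\int(1+\|\xi\|^2)^\sigma\|\mathfrak Fg(\xi)\|^2\,\mathrm d\xi,\qquad |g|_\sigma^2=\int\|\xi\|^{2\sigma}\|\mathfrak Fg(\xi)\|^2\,\mathrm d\xi .
\]
We fix $\chi\in C_c^\infty(\calB_2(0))$ with $0\le\chi\le1$ and $\chi=1$ on $\calB_1(0)$. Unless stated otherwise, positive constants $c,C$ depend only on the dimensions, the smoothness, the sets $\Omega$ and $\bbU$, and the kernel. They never depend on the data or on the system.

\section{Control-affine systems and kernel EDMD}\label{sec:setting}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain. By the interior cone condition, there is $c_\Omega>0$ such that
\begin{equation}\label{eq:cone}
\Omega\cap\calB_r(z)\ \text{contains a ball of radius }c_\Omega r\qquad\forall\,z\in\cO,\ r\in(0,1].
\end{equation}
Let $\bbU\subset\R^m$ be bounded with affine hull $\R^m$, and set $R=\sup_{u\in\bbU}\|u\|$. We consider
\begin{equation}\label{eq:system}
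x^+=f(x,u)=g_0(x)+G(x)u=H(x)v(u),\qquad H=[g_0\ \ G],\quad v(u)=\begin{bmatrix}1\\u\end{bmatrix}.
\end{equation}

Let $s>1$ and $\sigma=s+n/2$. Let $\sk$ be a kernel on $\cO$ whose reproducing kernel Hilbert space $\bbH$ consists of the restrictions of the functions in $W^\sigma$, with a norm equivalent to the quotient norm. Wendland kernels of smoothness degree $k\ge1$ have this property with $s=k+1/2$, see \cite[Theorem~10.35]{Wendland} and \cite[Theorem~4.1]{KPSSW}. We regard the rows $H_p$ of $H$ as column-valued elements of the product Hilbert space $\bbH^{m+1}$ and assume, for some $\Lambda>0$, that
\begin{equation}\label{eq:class}
\|H_p\|_{\bbH^{m+1}}\le\Lambda\qquad\forall\,p\in[1:n].
\end{equation}
The data are triples $(x_i,u_i,x_i^+)\in\cO\times\bbU\times\R^n$, $i\in[1:D]$, with
\begin{equation}\label{eq:noise}
\|x_i^+-f(x_i,u_i)\|_\infty\le\eta_i
\end{equation}
for known $\eta_i\ge0$. We abbreviate $v_i=v(u_i)$ and $\eta=\max_i\eta_i$.

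\subsection{The two-step scheme}

The following assumption covers the data of \cite{BPSW}, where each cluster consists of the nearest neighbors of its center.

\begin{assumption}[Clusters]\label{ass:cluster}
The set $\calX=\{\bar x_1,\dots,\bar x_d\}\subset\Omega$ satisfies $\dist(x,\calX)\le h$ for all $x\in\Omega$. For each $\ell\in[1:d]$, there is a set $I_\ell\subset[1:D]$ of $N$ indices such that $\|x_i-\bar x_\ell\|\le\veps$ for $i\in I_\ell$, the matrix $U_\ell=[v_i]_{i\in I_\ell}$ has rank $m+1$, and $\sqrt N\|U_\ell^\dagger\|\le\Gamma$.
\end{assumption}

Let $f^{\rm ts}$ denote the two-step surrogate. For exact data, Wendland kernels with $k\ge1$ ($k\ge2$ if $n$ is even), and small $h$, \cite[Theorem~4.2]{BPSW} states that
\begin{equation}\label{eq:old}
\|f(x,u)-f^{\rm ts}(x,u)\|_\infty\le C\big(\Lambda h^{s-1}\dist(x,\calX)+L_HA_\calX\Gamma\veps\big).
\end{equation}
Here, $L_H$ is a Lipschitz constant of $H$, and
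\[
A_\calX^2=\sk(\bar x_1,\bar x_1)\max\nolimits_{\omega\in\{\pm1\}^d}\omega^\top\bK_\calX^{-1}\omega,\qquad \bK_\calX=(\sk(\bar x_j,\bar x_\ell))_{j,\ell=1}^d .
\]

\begin{remark}\label{rem:twostep}
Averaging over $\omega$ gives $A_\calX^2\ge\sk(\bar x_1,\bar x_1)\operatorname{tr}\bK_\calX^{-1}\ge d\ge ch^{-n}$. Hence, the right-hand side of \eqref{eq:old} is $O(h^s)$ only if $\veps=O(h^{s+n/2})$. For $\veps=h$ and $n\ge2$, it does not tend to zero. Moreover, a term of first order in $\veps$ is inherent in the scheme. If $g_0(x)=x$, $G=0$, and all states of cluster $\ell$ equal $\bar x_\ell+\veps\be_1$, then $f^{\rm ts}(\bar x_\ell,u)=\bar x_\ell+\veps\be_1$.
\end{remark}

\subsection{Data-driven surrogate dynamics}

Algorithm~\ref{alg} uses each sample at the state where it was taken. It requires neither clusters nor knowledge of $\Lambda$.

\begin{algorithm}[htb]
\caption{Minimum-norm surrogate}\label{alg}
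\raggedright
{\it Input:} Triples $(x_i,u_i,x_i^+)$ and noise levels $\eta_i$, $i\in[1:D]$.

\smallskip
For each $p\in[1:n]$, compute
\[
\wh H_p=\argmin\big\{\|g\|_{\bbH^{m+1}}:\ |g(x_i)^\top v_i-x^+_{i,p}|\le\eta_i\ \ \forall\,i\in[1:D]\big\}.
\]
{\it Output:} $\wh f(x,u)=\wh H(x)v(u)$, where $\wh H$ has the rows $\wh H_p^\top$.
\end{algorithm}

The feasible set is closed and convex and contains $H_p$, so the minimizer exists and is unique. It lies in the span of the representers $\sk(x_i,\cdot)v_i$ and is therefore found by a quadratic program with the Gram matrix $\bK=(\sk(x_i,x_j)v_i^\top v_j)_{i,j=1}^D$. For $\eta=0$,
\[
\wh f(x,u)=[x_1^+\ \cdots\ x_D^+]\,\bK^\dagger\big(\sk(x_i,x)(1+u_i^\top u)\big)_{i=1}^D ,
\]
which is the kEDMD prediction of the coordinate observables with the product kernel. All that we use about $\wh H$ is that each $e=(H_p-\wh H_p)/(2\Lambda)$ satisfies
\begin{equation}\label{eq:e}
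\|e\|_{\bbH^{m+1}}\le1\qquad\text{and}\qquad|e(x_i)^\top v_i|\le\eta_i/\Lambda\quad\forall\,i\in[1:D].
\end{equation}

\begin{remark}[Regularization]
For exact data, one may instead minimize $\sum_i|g(x_i)^\top v_i-x_{i,p}^+|^2+\lambda\|g\|^2_{\bbH^{m+1}}$, which replaces $\bK^\dagger$ by $(\bK+\lambda I)^{-1}$. Comparison with $g=H_p$ yields \eqref{eq:e} with $\eta_i=\sqrt\lambda\,\Lambda$. All upper bounds below then hold with these values of $\eta_i$.
\end{remark}

\section{Approximation error for arbitrary samples}\label{sec:error}

We first introduce the quantity that takes the place of the fill distance. It involves a number $M\ge\|\chi\|_\sigma$, which we fix once and for all. It has to exceed finitely many constants that arise in the proofs of Propositions~\ref{prop:sampling}, \ref{prop:cluster:sharp}, and~\ref{prop:dither:sharp} and do not depend on $M$. Any such choice is admissible, and other constants may depend on it. Since $s>1$, there is $L\ge1$ such that every $w$ with $\|w\|_\sigma\le M$ is Lipschitz continuous with constant $L$.

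\begin{definition}[Excitation radius]\label{def:rho}
Let $z\in\cO$ and $r\in(0,1]$. The ball $\calB_r(z)$ is \emph{unexcited} if there is $w=(w_0,\dots,w_m)^\top\in W^\sigma$, called a \emph{witness}, with $\|w\|_\sigma\le M$, $\|w(0)\|=1$, and
\begin{equation}\label{eq:witness}
\Big|w\Big(\frac{x_i-z}{r}\Big)^{\!\top}v_i\Big|\le\frac{\eta_i}{\Lambda r^s}\qquad\text{whenever }x_i\in\calB_r(z).
\end{equation}
The \emph{local} and the \emph{global excitation radius} are
\[
\rho(x)=\sup\{r:\ \calB_r(z)\text{ is unexcited for some }z\text{ with }\|z-x\|\le r\},\qquad\rho=\sup_{x\in\cO}\rho(x).
\]
\end{definition}

A ball without samples is unexcited. If $z\in\cO$ and $\|z-x\|=r$ is small, then $\calB_r(z)$ is such a ball. Hence, $0<\rho(x)\le1$.

\begin{remark}[Interpretation]
Let $\eta=0$, let $w$ be a witness, and write $y_i=(x_i-z)/r$. Then $|w_0(y_i)|\le R\|(w_1,\dots,w_m)(y_i)\|$. If some $y_i$ is close to the origin, Lipschitz continuity shows that some $w_j$, $j\ge1$, is bounded away from zero on a ball of fixed radius around the origin. There, \eqref{eq:witness} can be solved for the $j$th input. For $m=1$, this gives $u_i=-w_0(y_i)/w_1(y_i)$. Thus, apart from holes in the data, the obstruction to learning is that the inputs locally follow a smooth feedback law.
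\end{remark}

For given $(x_i,u_i,\eta_i)_{i=1}^D$ and $\Lambda$, the \emph{minimax error} is
\[
\mathcal E=\inf_{\mathcal A}\ \sup\ \sup_{(x,u)\in\cO\times\bbU}\|f(x,u)-\mathcal A(x_1^+,\dots,x_D^+)(x,u)\|_\infty .
\]
The infimum runs over all maps $\mathcal A$ from measurements to functions, and the first supremum over all systems and measurements satisfying \eqref{eq:class} and \eqref{eq:noise}.

\begin{theorem}[Optimal error bounds]\label{thm:general}
There are $c,C>0$ such that, for every system and every data set satisfying \eqref{eq:class} and \eqref{eq:noise}, the surrogate of Algorithm~\ref{alg} has the following properties for all $(x,u)\in\cO\times\bbU$.
\begin{itemize}
\item[(i)] $\|\partial_x^\alpha(f-\wh f)(x,u)\|_\infty\le C\Lambda\rho(x)^{s-|\alpha|}$ for all multiindices $\alpha$ with $0\le|\alpha|<s$.
\item[(ii)] For every $i\in[1:D]$,
\[
\|f(x,u)-\wh f(x,u)\|_\infty\le2\eta_i+C\Lambda\rho(x)^{s-1}\big(\|x-x_i\|+\rho(x)\|u-u_i\|\big).
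\]
\end{itemize}
Moreover, $c\Lambda\rho^s\le\mathcal E\le C\Lambda\rho^s$.
\end{theorem}

The proof requires two auxiliary results. The first is a Poincar\'e-type estimate.

\begin{lemma}\label{lem:local}
There is $M_0$ such that $\|\chi g\|_\sigma\le M_0$ for every $g\in W^\sigma$ that satisfies $|g|_\sigma\le1$ and $\|g(y)\|\le2^s$ on some ball of radius $c_\Omega$ contained in $\calB_1(0)$.
\end{lemma}

\begin{proof}
Write $g=g_1+g_2$, where $\mathfrak Fg_1$ is the part of $\mathfrak Fg$ supported in $\{\|\xi\|\le1\}$. Then $\|g_2\|_\sigma\le2^{\sigma/2}$. Consequently, $g_2$ is uniformly bounded and $\|\chi g_2\|_\sigma\le C$. Let $j=\lceil\sigma\rceil$. For $|\alpha|=j$, the Cauchy--Schwarz inequality gives
\[
\sup_y\|\partial^\alpha g_1(y)\|\le C\int_{\|\xi\|\le1}\|\xi\|^\sigma\|\mathfrak Fg(\xi)\|\,\mathrm d\xi\le C .
\]
The Taylor polynomial $P$ of $g_1$ of degree $j-1$ at the origin thus satisfies $\|g_1-P\|_{C^j(\calB_2(0))}\le C$. It follows that $P=g-g_2-(g_1-P)$ is bounded by a constant on a ball of radius $c_\Omega$ in $\calB_1(0)$. After a translation, equivalence of norms on the polynomials of degree $j-1$ yields $\|P\|_{C^j(\calB_2(0))}\le C$. Therefore, $\|\chi g_1\|_\sigma\le\|\chi g_1\|_j\le C$.
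\end{proof}

The second is a local sampling inequality. Its proof shows that a large error, rescaled at the right radius, is itself a witness.

\begin{proposition}\label{prop:sampling}
Let $e$ satisfy \eqref{eq:e}, and let $x\in\cO$ and $r\in[\rho(x),1]$. Then
\begin{align}
\|\partial^\alpha e(x)\|&\le Cr^{s-|\alpha|}&&\text{for }|\alpha|<s,\label{eq:samp1}\\
\|e(x)-e(x')\|&\le Cr^{s-1}\|x-x'\|&&\text{for }x'\in\cO\text{ with }\|x-x'\|\le r.\label{eq:samp2}
\end{align}
\end{proposition}

\begin{proof}
There is a constant $A\ge1$, independent of $e$, such that $e$ has an extension to $\R^n$, again denoted by $e$, with $\|e\|_\sigma\le A$ and $\sup\|e(\cdot)\|\le A$. For $z\in\R^n$ and $t>0$, define
\[
g_{z,t}(y)=\frac{e(z+ty)}{At^s}.
\]
Since $s=\sigma-n/2$, we have $|g_{z,t}|_\sigma=|e|_\sigma/A\le1$. Let
\[
S(t)=\max\{\|e(x')\|:x'\in\cO,\ \|x'-x\|\le t\},\qquad t_*=\sup\{t>0:S(t)\ge At^s\},
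\]
with $t_*=0$ if the set is empty. As $S\le A$, we have $t_*\le1$. By definition and monotonicity of $S$,
\begin{equation}\label{eq:S}
S(t)\le At^s\qquad\text{for all }t>0\text{ with }t\ge t_* .
\end{equation}

We claim that $t_*\le\rho(x)$, and may assume $t_*>0$. Monotonicity also gives $S(t_*)\ge At_*^s$. Hence, there is $z\in\cO$ with $\|z-x\|\le t_*$ and $\|e(z)\|=At_*^s$. On $\Omega\cap\calB_{t_*}(z)$, we have $\|e(\cdot)\|\le S(2t_*)\le2^sAt_*^s$. In view of \eqref{eq:cone}, Lemma~\ref{lem:local} applies to $g_{z,t_*}$. The function $w=\chi g_{z,t_*}$ thus satisfies $\|w\|_\sigma\le M_0\le M$ and $\|w(0)\|=1$. For $x_i\in\calB_{t_*}(z)$, we obtain from \eqref{eq:e} that
\[
\Big|w\Big(\frac{x_i-z}{t_*}\Big)^{\!\top}v_i\Big|=\frac{|e(x_i)^\top v_i|}{At_*^s}\le\frac{\eta_i}{\Lambda t_*^s}.
\]
So $\calB_{t_*}(z)$ is unexcited, which proves the claim.

Now, \eqref{eq:S} holds for $t=r$, and Lemma~\ref{lem:local} gives $\|\chi g_{x,r}\|_\sigma\le M_0$. By Sobolev's embedding theorem, the derivatives of $g_{x,r}$ of order less than $s$ are bounded by a constant on the closed unit ball. Undoing the scaling, $\|\partial^\alpha e(\cdot)\|\le Cr^{s-|\alpha|}$ on the closure of $\calB_r(x)$. This ball is convex, and both assertions follow.
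\end{proof}

We record a global consequence. Using \eqref{eq:samp2} with $r=\rho$ if $\|x-x'\|\le\rho$, and \eqref{eq:samp1} at both points otherwise, we find
\begin{equation}\label{eq:lip}
\|e(x)-e(x')\|\le C\rho^{s-1}\|x-x'\|\qquad\forall\,x,x'\in\cO .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The $p$th component of $f-\wh f$ is $2\Lambda e(x)^\top v(u)$ with $e$ as in \eqref{eq:e}, and $\|v(u)\|\le1+R$. Thus, \eqref{eq:samp1} with $r=\rho(x)$ yields (i) and the upper bound on $\mathcal E$. For (ii), we start from
\[
|e(x)^\top v(u)|\le C\rho(x)^s\|u-u_i\|+|e(x)^\top v_i| .
\]
If $\|x-x_i\|>\rho(x)$, the last term is at most $C\rho(x)^s\le C\rho(x)^{s-1}\|x-x_i\|$. Otherwise, it is at most $\eta_i/\Lambda+C\rho(x)^{s-1}\|x-x_i\|$ by \eqref{eq:e} and \eqref{eq:samp2}.

For the lower bound, let $\calB_r(z)$ be unexcited with witness $w$, and set
\[
\varphi(x)=c_*\Lambda r^s\chi(2y)w(y),\qquad y=(x-z)/r .
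\]
For $r\le1$ and $g\in W^\sigma$, we have $r^s\|g(\cdot/r)\|_\sigma\le\|g\|_\sigma$. Hence, $\|\varphi\|_{\bbH^{m+1}}\le\Lambda$ for a suitable constant $c_*\in(0,1]$. The function $\varphi$ vanishes outside $\calB_r(z)$, so \eqref{eq:witness} gives $|\varphi(x_i)^\top v_i|\le\eta_i$ for all $i$. The two systems with $H_1=\pm\varphi$ and all other rows zero are therefore both compatible with the measurements $x_i^+=0$. For one of them, any method has an error of at least $|\varphi(z)^\top v(u)|$ at $(z,u)$. Since the vectors $v(u)$, $u\in\bbU$, span $\R^{m+1}$, we conclude
\[
\mathcal E\ge\sup\nolimits_{u\in\bbU}|\varphi(z)^\top v(u)|\ge c\|\varphi(z)\|=cc_*\Lambda r^s .
\]
It remains to take the supremum over all unexcited balls.
\end{proof}

\section{Flexible sampling and stabilization}\label{sec:sampling}

We now estimate $\rho$ by quantities that can be read off the data or the sampling protocol.

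\subsection{Clustered samples}

The next theorem is the announced improvement of \eqref{eq:old}. It needs no smallness of $h$ or $\veps$ and covers Wendland kernels with $k\ge1$ in every dimension.

\begin{theorem}[Clusters]\label{thm:cluster}
Let \eqref{eq:class}, \eqref{eq:noise}, and Assumption~\ref{ass:cluster} hold, and set
\[
\delta=h+\Gamma\veps+(\Gamma\eta/\Lambda)^{1/s}.
\]
Then $\rho\le C\delta$, and the surrogate of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:new}
\|f(x,u)-\wh f(x,u)\|_\infty\le C\Big(\Lambda\delta^{s-1}\big(\dist(x,\calX)+\Gamma\veps\big)+\Gamma\eta\Big)
\end{equation}
for all $(x,u)\in\cO\times\bbU$. In particular, the uniform error is at most $C(\Lambda(h+\Gamma\veps)^s+\Gamma\eta)$.
\end{theorem}

\begin{proof}
Since $U_\ell U_\ell^\dagger=I$, every $\zeta\in\R^{m+1}$ satisfies
\begin{equation}\label{eq:rank}
\|\zeta\|\le\|U_\ell^\dagger\|\,\|U_\ell^\top\zeta\|\le\Gamma\max\nolimits_{i\in I_\ell}|\zeta^\top v_i| .
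\end{equation}
The choice $\zeta=(1,0,\dots,0)^\top$ shows that $\Gamma\ge1$.

Let $\calB_r(z)$ be unexcited with witness $w$. If $r\le h+\veps$, then $r\le\delta$. Otherwise, choose $\ell$ with $\|\bar x_\ell-z\|\le h$. All states of this cluster lie in $\calB_r(z)$. For $\zeta=w((\bar x_\ell-z)/r)$, Lipschitz continuity of $w$, \eqref{eq:rank}, and \eqref{eq:witness} give
\[
1-\frac{Lh}{r}\le\|\zeta\|\le\Gamma\Big(\frac{L(1+R)\veps}{r}+\frac{\eta}{\Lambda r^s}\Big).
\]
Hence, one of the numbers $Lh/r$, $L(1+R)\Gamma\veps/r$, and $\Gamma\eta/(\Lambda r^s)$ is at least $1/3$. In each case, $r\le C\delta$. This proves $\rho\le C\delta$.

Next, let $e$ be as in \eqref{eq:e}, and let $\bar x_\ell$ be a center closest to $x$. By \eqref{eq:rank}, \eqref{eq:e}, and \eqref{eq:lip},
\[
\|e(\bar x_\ell)\|\le\Gamma\big(\eta/\Lambda+C\delta^{s-1}\veps\big),\qquad\|e(x)-e(\bar x_\ell)\|\le C\delta^{s-1}\dist(x,\calX).
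\]
Adding these estimates and multiplying by $2\Lambda(1+R)$ yields \eqref{eq:new}. Its right-hand side is at most $C\Lambda\delta^s$, which gives the last assertion.
\end{proof}

For exact data and $\Gamma\veps\le h$, the factor $A_\calX\ge ch^{-n/2}$ in \eqref{eq:old} is thus replaced by $h^{s-1}$. For bounded $\Gamma$, states on a grid, each sampled once, with $h$ and $\veps$ of order $D^{-1/n}$, lead to the rate $D^{-s/n}$ known from autonomous systems.

\begin{remark}[Surrogates on the set of centers]
The form of the surrogate in \cite{BPSW} can be retained. Let $P_\calX\wh H$ be the entrywise kernel interpolant of $\wh H$ on $\calX$. It is the output of Algorithm~\ref{alg} for the system $\wh H$, sampled exactly with $m+1$ fixed affinely independent inputs at every center. As $\wh H$ satisfies \eqref{eq:class}, Theorem~\ref{thm:cluster} with $\veps=\eta=0$ shows
\[
\|(\wh H-P_\calX\wh H)(x)v(u)\|_\infty\le C\Lambda h^{s-1}\dist(x,\calX).
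\]
Hence, \eqref{eq:new} also holds for $P_\calX\wh H$. In other words, it suffices to replace the clusterwise regression estimates of \cite{BPSW} by $\wh H(\bar x_\ell)$.
\end{remark}

The uniform bound of Theorem~\ref{thm:cluster} cannot be improved by any method.

\begin{proposition}\label{prop:cluster:sharp}
Let $[-1,1]^m\subset\bbU$. There are $c,\Gamma_0>0$ such that, for all $h,\Lambda>0$, $\veps,\eta\ge0$, and $\Gamma\ge\Gamma_0$, some state-input pairs satisfy Assumption~\ref{ass:cluster} and, with $\eta_i=\eta$ for all $i$,
\[
\mathcal E\ge c\min\big\{\Lambda,\ \Lambda(h+\Gamma\veps)^s+\Gamma\eta\big\}.
\]
If $\veps<h/2$, the clusters consist of the nearest neighbors of their centers.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:general}, it suffices to achieve $\rho\ge c\min\{1,\delta'\}$ for each of the three summands $\delta'$ of $\delta$ separately. Fix $z_0$ and $r_0\le1$ with $\calB_{4r_0}(z_0)\subset\Omega$. Let $\calX\ni z_0$ be a maximal subset of $\Omega$ with mutual distances at least $h$. Its fill distance is at most $h$.

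For $\|\bar u\|\le1/2$ and $\tau\in(0,1]$, the inputs $\bar u,\bar u+\tau\be_1,\dots,\bar u+\tau\be_m$ produce
\[
U=\begin{bmatrix}1&0\\\bar u&I\end{bmatrix}\begin{bmatrix}1&0\\0&\tau I\end{bmatrix}\begin{bmatrix}1&\mathbf 1^\top\\0&I\end{bmatrix},\qquad\sqrt{m+1}\,\|U^{-1}\|\le\gamma/\tau,
\]
where $\gamma$ depends only on $m$. Set $\Gamma_0=4\gamma$ and $\tau=\gamma/\Gamma\le1/4$.

First, apply these inputs with $\bar u=0$ at every center. If $\|z-z_0\|=r=\min\{h/2,r_0\}$, then $\calB_r(z)$ contains no sample. This settles $\delta'=h$. If $\eta>0$, then $w=\chi\cdot(0,1,0,\dots,0)^\top$ is a witness for $\calB_r(z_0)$ with $r=\min\{1,(\eta/(\Lambda\tau))^{1/s}\}$, since $|w(\cdot)^\top v_i|\le\tau$. This settles $\delta'=(\Gamma\eta/\Lambda)^{1/s}$.

Finally, let $\veps>0$, $r=\min\{\veps/(4\tau),r_0\}$, and $\veps'=4\tau r\le\min\{\veps,r\}$. We modify the clusters with $\|\bar x_\ell-z_0\|\le2r$ as follows. We take $\bar u=\frac1{4r}(\bar x_\ell-z_0)_1\be_1$, and we apply the input $\bar u+\tau\be_1$ at $\bar x_\ell+\veps'\be_1\in\Omega$. The other $m$ inputs are still applied at $\bar x_\ell$. Assumption~\ref{ass:cluster} remains valid, and every sample in $\calB_r(z_0)$ satisfies $u_{i,1}=(x_i-z_0)_1/(4r)$. Thus, $w(y)=\chi(y)(-y_1/4,1,0,\dots,0)^\top$ is a witness for $\calB_r(z_0)$, which settles $\delta'=\Gamma\veps$.

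The statement on nearest neighbors follows from the separation of the centers.
\end{proof}

\subsection{Closed-loop samples with dither}

Data recorded under feedback often have nearly constant inputs on small balls, so that $\Gamma$ is very large. If the inputs carry a random perturbation, we can bound $\rho$ directly.

\begin{assumption}[Dither]\label{ass:dither}
There are a filtration $(\calF_t)_{t\ge0}$ and $a\in(0,1]$ such that, for all $t\in\N$, the state $x_t\in\cO$ is $\calF_{t-1}$-measurable, the input $u_t\in\bbU$ is $\calF_t$-measurable, and
\[
\bbP\big(|\nu^\top u_t-b|<a\ \big|\ \calF_{t-1}\big)\le1/2
\]
for all $\calF_{t-1}$-measurable unit vectors $\nu\in\R^m$ and scalars $b$.
\end{assumption}

For instance, let $u_t=\bar u_t+\bar a\omega_t\in\bbU$, where $\bar u_t$ is any $\calF_{t-1}$-measurable nominal input, $\bar a\in(0,1]$, and $\omega_t$ is independent of $\calF_{t-1}$ and uniform on $\{\pm1\}^m$ or on $[-1,1]^m$. Then the assumption holds with $a=\bar a/(2\sqrt m)$. To see this, condition on all entries of $\omega_t$ except one at which $|\nu_j|\ge1/\sqrt m$. No regularity of the nominal policy is needed, and the states may come from a single trajectory.

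\begin{theorem}[Dither]\label{thm:dither}
There are constants $\theta\in(0,1)$ and $K>0$ with the following property. Under Assumption~\ref{ass:dither}, for each $\beta\in(0,1)$ there is an event of probability at least $1-\beta$ on which, for all $D$, $\Lambda$, and noise levels, every ball $\calB_r(z)$ that is unexcited for the first $D$ samples satisfies
\[
r^s\le\frac{K\eta}{a\Lambda}\qquad\text{or}\qquad\#\{t\le D:x_t\in\calB_{\theta r}(z)\}\le K\Big(a^{-n/\sigma}+\log\frac1{\beta r}\Big).
\]
\end{theorem}

Together with Theorem~\ref{thm:general}, this bounds the local error by the number of visits that actually occurred, without any ergodicity assumption. In the proof, we use the following entropy bound \cite{BS}, see also \cite[Section~3.3]{ET}. For $\sigma>n/2$ and $\tau\in(0,1]$, the restrictions to the closed unit ball of the functions with $\|g\|_\sigma\le1$ can be covered by $\exp(C\tau^{-n/\sigma})$ balls of radius $\tau$ in the supremum norm.

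\begin{proof}
Set $\theta=1/(12L)$ and $b_0=1/(4(1+R))$. For $j\in\N_0$, choose $Z_j\subset\cO$ with $|Z_j|\le C2^{jn}$ such that each point of $\cO$ is within distance $2^{-j-1}$ of $Z_j$. Let $\mathcal W$ be the set of $\R^{m+1}$-valued $w'$ with $\|w'\|_\sigma\le(2\theta)^{-n/2}M$ and $\|w'(y)\|\ge1/2$ for $\|y\|\le1$. By the entropy bound, there is $\mathcal N\subset\mathcal W$ with $\log|\mathcal N|\le Ca^{-n/\sigma}$ that approximates each element of $\mathcal W$ on the unit ball up to $b_0a/(3(1+R))$.

{\it Step 1: The event.} Fix $j$, $z'\in Z_j$, and $\tilde w\in\mathcal N$. Call $t$ a \emph{visit} if $y_t:=2^j(x_t-z')\in\calB_1(0)$. Call a visit a \emph{miss} if $|\tilde w(y_t)^\top v_t|<b_0a$. We claim that, given $\calF_{t-1}$, a visit is a miss with probability at most $1/2$. Write $\tilde w(y_t)=(\zeta_0,\zeta)\in\R\times\R^m$, which is $\calF_{t-1}$-measurable. If $\|\zeta\|\ge b_0$, the claim follows from Assumption~\ref{ass:dither} with $\nu=\zeta/\|\zeta\|$ and $b=-\zeta_0/\|\zeta\|$. If $\|\zeta\|<b_0$, a miss is impossible because
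\[
|\zeta_0+\zeta^\top u_t|\ge\tfrac12-b_0-b_0R=\tfrac14\ge b_0a .
\]
Consider the process that starts at one, doubles at a miss, is set to zero at any other visit, and is unchanged otherwise. It is a nonnegative supermartingale. By the maximal inequality, the probability that there are at least $J$ visits, the first $J$ of which are misses, is at most $2^{-J}$. We choose
\[
J_j=\big\lceil\log_2(2^{j+1}|Z_j||\mathcal N|/\beta)\big\rceil\le C\big(a^{-n/\sigma}+j+\log(1/\beta)\big).
\]
By a union bound, with probability at least $1-\beta$ there is no triple $(j,z',\tilde w)$ with $J_j$ initial misses. We work on this event.

{\it Step 2: Reduction to the net.} Let $\calB_r(z)$ be unexcited with witness $w$, and suppose that $\eta/(\Lambda r^s)\le b_0a/3$. Otherwise, the first alternative holds for $K\ge3/b_0$. Choose $j$ with $r':=2^{-j}\in[2\theta r,4\theta r)$, and $z'\in Z_j$ with $\|z-z'\|\le r'/2$. Then
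\[
\calB_{\theta r}(z)\subset\calB_{r'}(z')\subset\calB_{6\theta r}(z)\subset\calB_r(z).
\]
Let $w'(y)=w((z'-z+r'y)/r)$. We have $\|w'\|_\sigma\le(r'/r)^{-n/2}M$ and $\|w'(y)\|\ge1-6\theta L=1/2$ for $\|y\|\le1$. Hence, $w'\in\mathcal W$. Let $\tilde w\in\mathcal N$ be its approximation. By \eqref{eq:witness}, each visit $t\le D$ satisfies $|\tilde w(y_t)^\top v_t|\le2b_0a/3$ and is thus a miss. So there are fewer than $J_j$ visits up to time $D$. Since $j\le\log_2(1/(2\theta r))$ and $a^{-n/\sigma}\ge1$, the second alternative follows.
\end{proof}

We call $x_1,\dots,x_D$ \emph{$(\pi_0,r_0)$-spread} if every ball $\calB_r(z)$ with $z\in\cO$ and $r_0\le r\le1$ contains at least $\pi_0Dr^n$ of these states.

\begin{corollary}\label{cor:dither}
Let \eqref{eq:class}, \eqref{eq:noise}, and Assumption~\ref{ass:dither} hold. On the event of Theorem~\ref{thm:dither}, whenever $x_1,\dots,x_D$ are $(\pi_0,r_0)$-spread, we have
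\begin{equation}\label{eq:dither}
\sup_{\cO\times\bbU}\|f-\wh f\|_\infty\le C\Lambda\rho^s\le C'\bigg[\Lambda r_0^s+\Lambda\Big(\frac{a^{-n/\sigma}+\log(D/\beta)}{D}\Big)^{s/n}+\frac\eta a\bigg],
\end{equation}
where $C'$ also depends on $\pi_0$.
\end{corollary}

\begin{proof}
Let $\calB_r(z)$ be unexcited with $r\ge\max\{r_0/\theta,D^{-1/n}\}$ and $r^s>K\eta/(a\Lambda)$. Then Theorem~\ref{thm:dither} gives $\pi_0D\theta^nr^n\le K(a^{-n/\sigma}+\log(D/\beta))$. This bounds $\rho$, and Theorem~\ref{thm:general} yields the claim.
\end{proof}

\begin{example}\label{ex:spread}
In the following two cases, the term $\Lambda r_0^s$ in \eqref{eq:dither} is absorbed by the next one.

(a) \emph{Quasi-uniform states.} Let the states form a maximal subset of $\Omega$ with mutual distances at least $\Delta\le1$. Comparing volumes gives $c\Delta^{-n}\le D\le C\Delta^{-n}$. By \eqref{eq:cone}, a ball with center in $\cO$ and radius $r\in[2\Delta/c_\Omega,1]$ contains at least $(c_\Omega r/(2\Delta))^n$ states. So we may take $r_0=CD^{-1/n}$.

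(b) \emph{Random states.} Suppose that $\bbP(x_{t+T}\in\calB_r(z)\mid\calF_{t-1})\ge\pi_1r^n$ for some $T\in\N$, $\pi_1>0$, and all $t\in\N$, $z\in\cO$, $r\le1$. This includes independent states with a density bounded below. Let $D\ge2T$. The number of the states $x_{1+T},x_{1+2T},\dots$ up to time $D$ that fall into $\calB_r(z)$ stochastically dominates a binomial variable with mean at least $D\pi_1r^n/(2T)$. By Chernoff's bound, it is less than $D\pi_1r^n/(4T)$ with probability at most $\exp(-D\pi_1r^n/(16T))$. Every ball of radius $r\le1$ with center in $\cO$ contains a ball $\calB_{2^{-j}}(z')$ with $z'\in Z_j$ and $2^{-j}>r/4$. There are at most $Cr_0^{-n}$ such balls with $2^{-j}>r_0/4$. Hence, with probability at least $1-\beta$, the states are $(\pi_0,r_0)$-spread with $r_0^n=C\log(D/\beta)/D$. Here, $\pi_0$ and $C$ also depend on $T$ and $\pi_1$.
\end{example}

For quasi-uniform states, each of the remaining terms in \eqref{eq:dither} is needed.

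\begin{proposition}\label{prop:dither:sharp}
Let $[-1,1]^m\subset\bbU$, let the states be as in Example~\ref{ex:spread}\,{\rm(a)}, and let $\eta_t=\eta$ for all $t$. Let $u_t=\bar a\omega_t$, where $\bar a\in(0,1]$ and the $\omega_t$ are independent and uniform on $\{\pm1\}^m$. There are $c,D_0>0$ such that, for $D\ge D_0$ and with probability at least $1/2$,
\[
\mathcal E\ge c\min\Big\{\Lambda,\ \Lambda\Big(\frac{\bar a^{-n/\sigma}+\log D}{D}\Big)^{s/n}+\frac{\eta}{\bar a}\Big\}.
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:general}, it suffices to exhibit an unexcited ball for each of the three terms.

First, let $z\in\Omega$, $r=\min\{1,\Delta\bar a^{-1/\sigma}\}$, and $\tilde\Delta=\Delta/r\in[\bar a^{1/\sigma},1]$. The points $y_t=(x_t-z)/r$ that lie in $\calB_1(0)$ have mutual distances at least $\tilde\Delta$, so there are at most $(3/\tilde\Delta)^n$ of them. Summing over these points, define
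\[
\kappa(y)=\bar a\sum\nolimits_t\omega_{t,1}\,\chi\big(4(y-y_t)/\tilde\Delta\big).
\]
The summands have disjoint supports. Hence, $\kappa(y_t)=u_{t,1}$ and $\|\kappa\|_j\le C\bar a\tilde\Delta^{-j}$ for $j\in\{0,\lceil\sigma\rceil\}$. H\"older's inequality on the Fourier side gives $\|\kappa\|_\sigma\le C\bar a\tilde\Delta^{-\sigma}\le C$. Thus, $(-\kappa,\chi,0,\dots,0)^\top/\sqrt{1+\kappa(0)^2}$ is a witness for $\calB_r(z)$, and $r\ge c\min\{1,(\bar a^{-n/\sigma}/D)^{1/n}\}$.

Second, let $r=c'\Delta(\log D)^{1/n}$. If the constant $c'$ is small and $D$ is large, then $r\le1$, and each ball of radius $r$ contains at most $(1+2r/\Delta)^n\le\frac12\log_2D$ states. There are at least $cD/\log D$ disjoint balls of radius $r$ with centers in $\Omega$. In each of them, independently, all samples have $\omega_{t,1}=1$ with probability at least $D^{-1/2}$. This happens in at least one ball with probability at least $1-\exp(-c\sqrt D/\log D)\ge1/2$. For such a ball, $\chi\cdot(-\bar a,1,0,\dots,0)^\top/\sqrt{1+\bar a^2}$ is a witness.

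Third, if $\eta>0$, then $\chi\cdot(0,1,0,\dots,0)^\top$ is a witness for any ball of radius $\min\{1,(\eta/(\bar a\Lambda))^{1/s}\}$ with center in $\Omega$.
\end{proof}

For this design and exact data, the amplitude may therefore decay like $(\log D)^{-\sigma/n}$ without changing the rate. Moreover, $\mathcal E$ tends to zero in probability if and only if $\bar aD^{\sigma/n}\to\infty$.

\subsection{Feedback stabilization}

Let $(x^*,u^*)\in\Omega\times\bbU$ be a known controlled equilibrium, and include $(x^*,u^*,x^*)$ in the data with noise level zero. Adding a sample does not increase $\rho$. By Theorem~\ref{thm:general}\,(ii),
\begin{equation}\label{eq:proportional}
\|f(x,u)-\wh f(x,u)\|\le C\Lambda\rho^{s-1}\big(\|x-x^*\|+\rho\|u-u^*\|\big),
\end{equation}
even if all other samples are noisy. This is a proportional bound of the type required for predictive control in \cite[Assumption~1]{SWSBM}. The usual Lyapunov perturbation argument, as in \cite{BPSW}, gives the following consequence.

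\begin{corollary}\label{cor:stability}
In this setting, let $\kappa:\Omega\to\bbU$ satisfy $\|\kappa(x)-u^*\|\le L_\kappa\|x-x^*\|$. Let $V:\R^n\to\R$ be Lipschitz continuous with constant $L_V$, $V(x^*)=0$, and $V(x)\ge\|x-x^*\|$. Let $Y=\{V\le c_Y\}\subset\Omega$ for some $c_Y>0$. Suppose that one of the closed loops $F\in\{f(\cdot,\kappa(\cdot)),\wh f(\cdot,\kappa(\cdot))\}$ satisfies $V(F(x))\le\mu V(x)$ on $Y$. Then the other one satisfies this inequality with
\[
\mu'=\mu+CL_V(1+L_\kappa)\Lambda\rho^{s-1}
\]
in place of $\mu$. If $\mu'<1$, it leaves $Y$ invariant and has $x^*$ as an exponentially stable equilibrium on $Y$.
\end{corollary}

\begin{proof}
By \eqref{eq:proportional} and $\rho\le1$, the two closed loops differ at $x\in Y$ by at most $C\Lambda\rho^{s-1}(1+L_\kappa)V(x)$. Lipschitz continuity of $V$ gives the first claim. If $\mu'<1$, then $Y$ is invariant, and trajectories in $Y$ satisfy $\|x(t)-x^*\|\le V(x(t))\le L_V(\mu')^t\|x(0)-x^*\|$.
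\end{proof}

Quadratic Lyapunov functions are covered by taking a multiple of their square root. In \cite[Proposition~4.6]{BPSW}, asymptotic stability requires exact data and $\veps=0$. Under Assumption~\ref{ass:cluster} and for $\mu<1$, Corollary~\ref{cor:stability} only requires that $h$, $\Gamma\veps$, and $\Gamma\eta$ be small, with no relation among them.

\section{Conclusions and outlook}\label{sec:conclusions}

For control-affine systems of Sobolev smoothness $s+n/2$, $s>1$, we determined the minimax uniform error of every finite data set up to constants and showed that a minimum-norm fit attains it. Under the cluster condition of \cite{BPSW}, this replaces a first-order term, amplified by the inverse kernel matrix, with the optimal bound $(h+\Gamma\veps)^s$. For evenly spread states, we also quantified how much dither suffices. The price is one problem of size $D$ in place of small regressions followed by an interpolation of size $d$.

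Several questions remain. Our constants are not explicit, and we have not studied the numerical performance of the method. The dither rate is shown to be sharp for quasi-uniform states with sign dither, but not for random states, where close pairs of samples may provide additional excitation. Finally, noise is treated in the worst case, so the bounds do not reflect the averaging of independent measurement errors.

\end{document}
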